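# Iterative Algorithms for Systems of Variational Inequalities in Banach Spaces: The Exact Geometric Condition for Convergence

Claude

*Autonomous unpublished manuscript*

We study cyclic systems of $m\ge2$ variational inequalities in a smooth Banach space $X$. The operators are inverse-strongly accretive of order $q\in(1,2]$, and the constraint sets, which may differ, are sunny nonexpansive retracts. To the space and the parameters we attach a number $\Gamma\ge1$. If $\Gamma=1$, relaxed implicit and explicit algorithms of Mann type converge strongly for every solvable system; the explicit one in general has a short inner loop. If $\Gamma>1$, the variational inequality describing their limit can be unsolvable, and in $\ell_p$ and $L^p[0,1]$ no deterministic method solves all uniquely solvable systems, even weakly. Parameters with $\Gamma=1$ exist exactly when $X$ is $q$-uniformly smooth. Finally, we determine these parameters in $\ell_q$-sums, and in $L^p$ for $q=2$ and for $q=p<2$.

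## 1 Introduction and Formulation

Let $X\neq\{0\}$ be a real smooth Banach space, $1<q\le2$ and $r=q/(q-1)$. Let $J$ be the duality mapping with $\langle x,Jx\rangle=\|x\|^q$ and $\|Jx\|=\|x\|^{q-1}$. It is the gradient of $\varphi=\|\cdot\|^q/q$.

Fix $m\ge2$ and positive numbers $\lambda_i,\nu_i$, with indices read modulo $m$. An *admissible system* consists of nonempty closed convex sets $C_i$, with sunny nonexpansive retractions $\Pi_i:X\to C_i$, and mappings $B_i:C_{i+1}\to X$ that are $\nu_i$-inverse-strongly accretive of order $q$:
$$\langle B_ix-B_iy,J(x-y)\rangle\ge\nu_i\|B_ix-B_iy\|^q .$$
The problem is to find $x_i\in C_i$ such that
$$\langle\lambda_iB_ix_{i+1}+x_i-x_{i+1},J(x-x_i)\rangle\ge0,\qquad\forall x\in C_i,\quad i=1,\dots,m. \tag{1.1}$$
Write $C=C_1$ and $\Pi=\Pi_1$, and let $\Omega$ be the set of first components of solutions. Given a Lipschitz, strongly accretive $A:C\to X$, one seeks the solution selected by
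$$\bar x\in\Omega,\qquad\langle A\bar x,J(\bar x-z)\rangle\le0,\quad\forall z\in\Omega. \tag{1.2}$$
For $m=2$ we write $(\lambda,\mu,\alpha,\beta)$ for $(\lambda_1,\lambda_2,\nu_1,\nu_2)$.

By Xu [13], $X$ is $q$-uniformly smooth (its modulus of smoothness is $O(t^q)$) if and only if, for some $K$,
$$\|x+y\|^q\le\|x\|^q+q\langle y,Jx\rangle+K\|y\|^q,\qquad\forall x,y\in X. \tag{1.3}$$
For $q=2$ one writes $K=2\kappa^2$, and $K=p-1$ is valid in $L^p$, $p\ge2$. Put
$$b_i=\lambda_i\nu_i^{1-r},\qquad\text{and, when (1.3) holds,}\qquad b_*=(q/K)^{r-1},\quad\theta_i=b_i/b_* .$$

The case $m=q=2$, $C_1=C_2$ was studied by Ceng, Wang and Yao [5] in Hilbert spaces and by Yao et al. [16] in Banach spaces. Our starting point is [1, Theorems 4.3.1 and 4.3.2]. There, two Mann-type algorithms solve (1.2) in a uniformly convex, 2-uniformly smooth space, in the range $\lambda<\alpha/\kappa^2$, $\mu<\beta/\kappa^2$ that comes from [2]. The proofs also pass weak limits through $J$. Imnang [7] treated a related system without weak continuity of $J$, and Song and Ceng [11] worked in $q$-uniformly smooth spaces with $\theta_i\le1$.

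These works make each $I-\lambda_iB_i$ nonexpansive. However, $\Omega$ depends on the $\lambda_i$, so they cannot be decreased to meet this requirement. In Hilbert spaces, expansive factors can be handled by the composition rules for conically averaged operators of Bartz, Dao and Phan [3, Theorem 2.7] and of Giselsson and Moursi [6]. These rules rest on inner product identities, and they are the closest antecedent of Proposition 2.4(I) below.

Our purpose is to find the exact condition in every smooth Banach space. Let
$$U_i(d)=\{u\in X:\|u\|^q\le b_i^{\,q-1}\langle u,Jd\rangle\}.$$
The assumption on $B_i$ says that $\lambda_i(B_ix-B_iy)\in U_i(x-y)$. Define the *cyclic gain*
$$\Gamma=\sup\prod_{i=1}^m\rho_i^+,\qquad\rho_i=\frac{\langle d_{i+1}-u_i,Jd_i\rangle}{\|d_i\|^q}, \tag{1.4}$$
where $t^+=\max\{t,0\}$ and the supremum is over nonzero $d_1,\dots,d_m$ and $u_i\in U_i(d_{i+1})$. Replacing $d_i,u_i$ by $t_id_i,t_{i+1}u_i$, with $t_i>0$, multiplies $\rho_i$ by $t_{i+1}/t_i$, so unit vectors $d_i$ suffice. Equal $d_i$ and $u_i=0$ show that $\Gamma\ge1$.

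Section 3 proves strong convergence when $\Gamma=1$ and $\Omega\ne\emptyset$. Section 4 proves that $\Gamma=1$ is necessary for a theorem covering all admissible systems. For $m=2$ and $\dim X\ge2$, the condition takes the following forms.

| Space and order | Exact range |
|---|---|
| $L^p$, $2\le p<\infty$, $q=2$ | $\lambda/\alpha+\mu/\beta\le4/(p-1)$ |
| $L^p$, $1<p<2$, $q=2$ | empty |
| $L^p$, $1<p<2$, $q=p$ | $\lambda\alpha^{1-r}+\mu\beta^{1-r}\le2r(p/2)^{r-1}$ |

In the first two rows, necessity holds even for a single constraint set, as in [1]. Our other necessity results use different sets.

## 2 Some Basic Results

We use the following known facts.

**Lemma 2.1.**

(a) [4] A retraction $P$ of $X$ onto a closed convex set $D$ is sunny and nonexpansive if and only if $\langle x-Px,J(z-Px)\rangle\le0$ for all $x\in X$, $z\in D$. This inequality determines $Px\in D$, and it gives $\|Px-Py\|^q\le\langle x-y,J(Px-Py)\rangle$.

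(b) [10] Let $X$ be uniformly smooth and let $N:X\to X$ be nonexpansive with a fixed point. For $u\in X$, the solution of $z_t=tu+(1-t)Nz_t$ converges strongly, as $t\to0^+$, to a point $Qu$. The map $Q$ is a nonexpansive retraction onto $\operatorname{Fix}N$, and $\langle u-Qu,J(z-Qu)\rangle\le0$ for $z\in\operatorname{Fix}N$.

(c) [12] Let $\{x_n\},\{v_n\}$ be bounded, with $x_{n+1}=\beta_nx_n+(1-\beta_n)v_n$ and $0<\liminf\beta_n\le\limsup\beta_n<1$. If $\limsup(\|v_{n+1}-v_n\|-\|x_{n+1}-x_n\|)\le0$, then $v_n-x_n\to0$.

(d) [14] Let $s_n\ge0$ and $s_{n+1}\le(1-t_n)s_n+t_nc_n$, where $t_n\in[0,1]$, $\sum t_n=\infty$ and $\limsup c_n\le0$. Then $s_n\to0$.

(e) [8] Every nonempty closed convex subset of a normed plane is a nonexpansive retract of that plane.

By (a), system (1.1) says that $x_i=\Pi_i(I-\lambda_iB_i)x_{i+1}$. Define on $C$
$$S=(I-\lambda_1B_1)\Pi_2(I-\lambda_2B_2)\cdots\Pi_m(I-\lambda_mB_m),\qquad G=\Pi S,\qquad H=I-S.$$
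Applying (a) again, we obtain, for every $\tau>0$,
$$\Omega=\operatorname{Fix}G=\{x\in C:\langle Hx,J(z-x)\rangle\ge0\ \ \forall z\in C\}=\operatorname{Fix}\Pi(I-\tau H). \tag{2.1}$$
Since $\lambda_iB_i$ is $b_i$-Lipschitz, $H$ has Lipschitz constant at most $\Lambda=1+\prod_i(1+b_i)$.

**Proposition 2.2.** *If $\Gamma=1$, then* (a) *$H$ is accretive, and* (b) *$X$ is $q$-uniformly smooth.*

*Proof.* (a) Given $x,x'\in C$, put $y_{m+1}=x$ and $y_i=\Pi_i(I-\lambda_iB_i)y_{i+1}$ for $i=m,\dots,2$. Define $y_i'$ likewise from $x'$. Set
$$d_1=d_{m+1}=x-x',\qquad d_i=y_i-y_i'\ \ (2\le i\le m),\qquad u_i=\lambda_i(B_iy_{i+1}-B_iy'_{i+1}).$$
Then $u_i\in U_i(d_{i+1})$, and Lemma 2.1(a) gives
$$Sx-Sx'=d_2-u_1,\qquad\|d_i\|^q\le\langle d_{i+1}-u_i,Jd_i\rangle\quad(2\le i\le m). \tag{2.2}$$
If some $d_i$ vanishes, then $Sx=Sx'$. Otherwise $\rho_i\ge1$ for $i\ge2$, so $\Gamma=1$ forces $\rho_1\le1$. In both cases $\langle Sx-Sx',J(x-x')\rangle\le\|x-x'\|^q$.

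(b) Let $\|e\|=1$ and $\langle h,Je\rangle=0$. Put $t=\|h\|$, $c=2^qb_1^{1-q}$ and $N=\|e+h/2\|\ge1$. We claim that $N\le1+ct^q$. This is clear if $ct^{q-1}>1$. Otherwise $u_1=ct^qe-h$ has norm at most $2t$, and hence belongs to $U_1(e)$.

Take $d_1=(e+h/2)/N$, $d_2=\dots=d_m=e$ and $u_2=\dots=u_m=0$. Since $e+h=2Nd_1-e$, we have $\rho_1\ge2N-1-ct^q$. Also $\rho_m=1/N$, and the other factors equal $1$. Thus $2N-1-ct^q\le N$, proving the claim.

For $\|y\|\le1/2$, write $y=se+h$ with $s=\langle y,Je\rangle$, so that $\|h\|\le2\|y\|$. The claim gives
$$\|e+y\|=(1+s)\Big\|e+\frac h{1+s}\Big\|\le1+s+8^qc\|y\|^q.$$
Adding the same estimate for $-y$ shows that the modulus of smoothness is $O(t^q)$. $\square$

Put $\omega=q^{1-r}/r$. We consider two more explicit conditions. The first is
$$\sum_i\langle d_i-d_{i+1},Jd_i\rangle\ge\omega\sum_ib_i\|Jd_{i+1}-Jd_i\|^r,\qquad\forall d_1,\dots,d_m\in X. \tag{P}$$
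The second is that either all $\theta_i\le1$, or for some $k$
$$\theta_k>1>\theta_i\ \ (i\ne k)\qquad\text{and}\qquad\sum_{i\ne k}(1-\theta_i)^{1-q}\le(\theta_k-1)^{1-q}.$$
We call this two-case condition (Q). For $m=2$ it reads $\theta_1+\theta_2\le2$.

**Proposition 2.3.** *Condition* (P) *implies $\Gamma=1$. If* (1.3) *holds, then* (Q) *implies* (P).

*Proof.* Maximizing first over the direction of $v$ and then over its length gives
$$\sup_{v\in X}\big(\langle v,\xi\rangle-b^{1-q}\|v\|^q\big)=\omega b\|\xi\|^r\qquad(\xi\in X^*,\ b>0). \tag{2.3}$$
Hence, for $u\in U_i(x)$ and $y\in X$,
$$-\langle u,Jy\rangle\le\langle u,Jx-Jy\rangle-b_i^{1-q}\|u\|^q\le\omega b_i\|Jx-Jy\|^r. \tag{2.4}$$
For unit vectors $d_i$, (P) and (2.4) yield $\sum\rho_i\le m$. If all $\rho_i$ are positive, the arithmetic-geometric mean inequality gives $\prod\rho_i\le1$. Thus $\Gamma=1$.

Now assume (1.3), and let $D(x,y)=\varphi(x)-\varphi(y)-\langle x-y,Jy\rangle$. For every $v$,
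$$\varphi(y)+\langle x+v-y,Jy\rangle\le\varphi(x+v)\le\varphi(x)+\langle v,Jx\rangle+b_*^{1-q}\|v\|^q.$$
By (2.3) we obtain the familiar dual form of smoothness,
$$D(x,y)\ge\omega b_*\|Jx-Jy\|^r. \tag{2.5}$$
Next, suppose that finitely many reals $c_i$ are all nonnegative, or satisfy $c_k<0<c_i$ for $i\ne k$ and $\sum_{i\ne k}c_i^{1-q}\le|c_k|^{1-q}$. Then, for $\xi_i\in X^*$,
$$\sum_i\xi_i=0\quad\Longrightarrow\quad\sum_ic_i\|\xi_i\|^r\ge0. \tag{2.6}$$
Indeed, in the second case the triangle and Hölder inequalities give
$$\|\xi_k\|^r\le\Big(\sum_{i\ne k}c_i^{1-q}\Big)^{r-1}\sum_{i\ne k}c_i\|\xi_i\|^r\le|c_k|^{-1}\sum_{i\ne k}c_i\|\xi_i\|^r .$$
The left side of (P) equals $\sum_iD(d_{i+1},d_i)$. So (P) follows from (2.5) and (2.6) with $c_i=1-\theta_i$. $\square$

Adding (2.5) to its version with $x,y$ interchanged also shows that $J$ is uniformly continuous under (1.3).

We shall work in either of two regimes.

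**(I)** Inequality (1.3) holds. Either all $\theta_i\le1$ and $0<\tau\le1$, or else $\theta_k>1>\theta_i$ for $i\ne k$, $0<\tau<1$, and
$$\Big(\frac{\tau}{1-\tau}\Big)^{q-1}+\sum_{i\ne k}(1-\theta_i)^{1-q}\le(\theta_k-1)^{1-q}.$$
We set $T=\Pi(I-\tau H)$.

**(II)** $\Gamma=1$ and $0<\tau\le1/(2\Lambda)$. We let $Tx$ be the fixed point of the $\frac12$-contraction $z\mapsto\Pi(x-\tau Hz)$ of $C$.

By Proposition 2.2(b), (1.3) holds in both regimes.

**Proposition 2.4.** *In either regime, $T:C\to C$ is nonexpansive and $\operatorname{Fix}T=\Omega$.*

*Proof.* The second assertion follows from (2.1).

(I) Put $c_i=1-\theta_i$ for $1\le i\le m$, and $c_0=(1-\tau)/\tau$. We have $\langle x,Jy\rangle=\varphi(x)+(q-1)\varphi(y)-D(x,y)$. So (2.4) and (2.5) give, for $u\in U_i(x)$,
$$\langle x-u,Jy\rangle\le\varphi(x)+(q-1)\varphi(y)-\omega b_*c_i\|Jx-Jy\|^r. \tag{2.7}$$
For $u=0$, this holds with $1$ in place of $c_i$.

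In the notation of (2.2), let
$$h=(I-\tau H)x-(I-\tau H)x'=(1-\tau)d_1+\tau(d_2-u_1).$$
Put $\xi_0=Jh-Jd_1$, $\xi_1=Jd_2-Jh$, and $\xi_i=Jd_{i+1}-Jd_i$ for $2\le i\le m$. These $m+1$ functionals sum to zero. By (2.2) and (2.7),
$$\varphi(d_i)\le\varphi(d_{i+1})-\omega b_*c_i\|\xi_i\|^r\qquad(2\le i\le m).$$
Applying (2.7) to both terms of $q\varphi(h)=(1-\tau)\langle d_1,Jh\rangle+\tau\langle d_2-u_1,Jh\rangle$, we get
$$\begin{aligned}\varphi(h)&\le(1-\tau)\varphi(d_1)+\tau\varphi(d_2)-\tau\omega b_*\big(c_0\|\xi_0\|^r+c_1\|\xi_1\|^r\big)\\&\le\varphi(d_1)-\tau\omega b_*\sum_{i=0}^mc_i\|\xi_i\|^r.\end{aligned}$$
By (2.6), $\|h\|\le\|x-x'\|$.

(II) Lemma 2.1(a) and the accretivity of $H$ give
$$\|Tx-Tx'\|^q\le\langle x-x'-\tau(HTx-HTx'),J(Tx-Tx')\rangle\le\|x-x'\|\,\|Tx-Tx'\|^{q-1}.\qquad\square$$

Let $A:C\to X$ be $\ell$-Lipschitz, with $\langle Ax-Ay,J(x-y)\rangle\ge\delta\|x-y\|^q$ for some $\delta>0$. Choose $\alpha_*\in(0,1/\delta)$ with $K\ell^q\alpha_*^{q-1}\le(q-1)\delta$. By (1.3),
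$$\|(I-aA)x-(I-aA)y\|^q\le(1-a\delta)\|x-y\|^q\qquad(0\le a\le\alpha_*). \tag{2.8}$$

**Lemma 2.5.** *Assume* (I) *or* (II), *and $\Omega\ne\emptyset$. Then* (1.2) *has a unique solution $\bar x$, and the following hold.*

(a) *If $\{w_n\}\subset C$ is bounded and $w_n-Tw_n\to0$, then $\limsup\langle A\bar x,J(\bar x-w_n)\rangle\le0$.*

(b) *If $y\in C$, $0\le a\le\alpha_*$ and $w=\Pi(I-aA)y$, then $\|w-y\|\le a\|Ay\|$ and*
$$\|w-\bar x\|\le(1-a\delta/q)\|y-\bar x\|+a\|A\bar x\|, \tag{2.9}$$
$$\|w-\bar x\|^q\le(1-a\delta)\|y-\bar x\|^q+qa\langle A\bar x,J(\bar x-w)\rangle. \tag{2.10}$$

*Proof.* Apply Lemma 2.1(b) to $N=T\Pi$, whose fixed point set is $\Omega$. By (2.8), $Q(I-\alpha_*A)$ is a contraction of the closed set $\Omega$. Its fixed point $\bar x$ solves (1.2). Adding the inequalities for two solutions and using strong accretivity gives uniqueness.

(a) Take $u=\bar x-\alpha_*A\bar x$, so that $z_t\to\bar x$. We have $t(z_t-u)=-(1-t)(I-N)z_t$, and $I-N$ is accretive. Hence
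$$t\langle z_t-u,J(z_t-w_n)\rangle\le\|w_n-Tw_n\|\,\|z_t-w_n\|^{q-1}.$$
Divide by $t$ and let $n\to\infty$. Then let $t\to0^+$, using the uniform continuity of $J$.

(b) The first two estimates follow from the nonexpansiveness of $\Pi$ and (2.8). Lemma 2.1(a) gives
$$\|w-\bar x\|^q\le(1-a\delta)^{1/q}\|y-\bar x\|\,\|w-\bar x\|^{q-1}+a\langle A\bar x,J(\bar x-w)\rangle,$$
and Young's inequality yields (2.10). $\square$

## 3 Iterative Methods and Convergence Results

In Theorems 3.1 and 3.2 we assume (I) or (II), that $\Omega\neq\emptyset$, and that $A$ is Lipschitz and strongly accretive. The outer steps are those of [1], which use the hybrid steepest descent idea of Yamada [15]. Once Section 2 is available, the proofs follow a standard pattern.

**Algorithm 3.1.** For $t\in(0,1)$, choose $\alpha_t\in(0,\alpha_*]$ and let $x_t\in C$ solve
$$x_t=tTx_t+(1-t)\Pi(I-\alpha_tA)Tx_t.$$
By (2.8), the right side is a contraction, so $x_t$ is well defined.

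**Theorem 3.1.** *If $\alpha_t\to0$ as $t\to0^+$, then $x_t$ converges strongly to the unique solution $\bar x$ of* (1.2).

*Proof.* Let $w_t=\Pi(I-\alpha_tA)Tx_t$. Since $\|Tx_t-\bar x\|\le\|x_t-\bar x\|$, the defining equation gives $\|x_t-\bar x\|\le\|w_t-\bar x\|$. Now (2.9) yields $\|x_t-\bar x\|\le q\|A\bar x\|/\delta$.

Consequently $w_t-Tx_t\to0$ and $x_t-w_t\to0$, whence $w_t-Tw_t\to0$. By (2.10),
$$\delta\|x_t-\bar x\|^q\le q\langle A\bar x,J(\bar x-w_t)\rangle.$$
Apply Lemma 2.5(a) along any sequence $t_n\to0^+$. $\square$

The explicit method needs only evaluations of $A$, the $B_i$ and the $\Pi_i$.

**Algorithm 3.2.** Choose $x_0\in C$, integers $k_n\ge1$, and $\alpha_n,\beta_n,\gamma_n\in[0,1]$ with $\beta_n+\gamma_n\le1$. Given $x_n$, compute
$$y_{n,0}=x_n,\qquad y_{n,j+1}=\Pi(x_n-\tau Hy_{n,j})\quad(0\le j<k_n),\qquad y_n=y_{n,k_n},$$
$$x_{n+1}=\beta_nx_n+\gamma_ny_n+(1-\beta_n-\gamma_n)\Pi(I-\alpha_nA)y_n.$$
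For $\tau=k_n=1$ we have $y_n=Gx_n$, as in [1, Algorithm 4.3.2].

**Theorem 3.2.** *Put $\varepsilon_n=\alpha_n(1-\beta_n-\gamma_n)$, and suppose that*

(i) *$\alpha_n\to0$ and $\sum\varepsilon_n=\infty$;*

(ii) *$0<\liminf\beta_n\le\limsup\beta_n<1$;*

(iii) *$k_n=1$ in regime* (I), *and $2^{-k_n}=o(\varepsilon_n)$ in regime* (II).

*Then $x_n$ converges strongly to the unique solution $\bar x$ of* (1.2).

For example, in regime (II) one may take $\alpha_n=1/(n+1)$, $\beta_n=1/2$, $\gamma_n=0$ and $k_n=\lceil2\log_2(n+2)\rceil$.

*Proof.* Let $s_n=\|x_n-\bar x\|$ and $w_n=\Pi(I-\alpha_nA)y_n$. Put $e_n=0$ in (I) and $e_n=2^{1-k_n}$ in (II). Since $\|x_n-Tx_n\|\le2s_n$, in both regimes
$$\|y_n-Tx_n\|\le e_ns_n,\qquad\|y_n-\bar x\|\le(1+e_n)s_n.$$
For large $n$, (2.9) and (iii) give
$$s_{n+1}\le(1+e_n)\Big(1-\frac{\delta\varepsilon_n}q\Big)s_n+\varepsilon_n\|A\bar x\|\le\Big(1-\frac{\delta\varepsilon_n}{2q}\Big)s_n+\varepsilon_n\|A\bar x\|.$$
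Hence $\{x_n\}$ is bounded, $y_n-Tx_n\to0$, and $w_n-y_n\to0$.

Write $x_{n+1}=\beta_nx_n+(1-\beta_n)v_n$, with $v_n$ a convex combination of $y_n$ and $w_n$. Then $v_n-Tx_n\to0$, so
$$\|v_{n+1}-v_n\|\le\|x_{n+1}-x_n\|+o(1).$$
Lemma 2.1(c) gives $v_n-x_n\to0$. It follows that $x_n-Tx_n\to0$ and $w_n-Tw_n\to0$.

By convexity of $\|\cdot\|^q$ and (2.10), for large $n$,
$$\begin{aligned}s_{n+1}^q&\le(1+e_n)^q(1-\delta\varepsilon_n)s_n^q+q\varepsilon_n\langle A\bar x,J(\bar x-w_n)\rangle\\&\le(1-\delta\varepsilon_n/2)s_n^q+q\varepsilon_n\langle A\bar x,J(\bar x-w_n)\rangle.\end{aligned}$$
Lemmas 2.5(a) and 2.1(d) show that $s_n\to0$. $\square$

**Corollary 3.3.** *Let $m=q=2$, let $X$ be 2-uniformly smooth, let $\Omega\ne\emptyset$, and let $A$ be Lipschitz and strongly accretive. Theorems 3.1 and 3.2 apply in regime* (II) *whenever*
$$\frac\lambda\alpha+\frac\mu\beta\le\frac2{\kappa^2}.$$
*If the inequality is strict, they also apply in regime* (I), *without an inner loop, for*
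$$\tau=\min\Big\{1,\frac{2-\theta_1-\theta_2}{1-\theta_1\theta_2}\Big\},\qquad\theta_1=\frac{\kappa^2\lambda}\alpha,\quad\theta_2=\frac{\kappa^2\mu}\beta.$$

*Proof.* Use Proposition 2.3, and solve the inequality in (I) for $\tau$. $\square$

In the range of [1] we have $\tau=1$, and the operators $A$ allowed there are Lipschitz by [1, Proposition 4.2.1]. So both theorems of [1] are recovered, without uniform convexity, weak continuity of $J$, strict pseudocontractivity of $A$, or the condition on the increments of $\gamma_n/(1-\beta_n)$.

## 4 Necessity Results and Exact Ranges

We first show that, when $\Gamma>1$, the zero set of any Lipschitz function can be realized as $\Omega$.

**Lemma 4.1.** *Let $Y$ be a smooth Banach space with $\Gamma>1$. Let $(E,X)$ be $(\mathbb R,Y)$ or $(\ell_p,\ell_p(Y))$, where $1<p<\infty$. Write $s\otimes y$ for $sy$ or $(s_ny)_n$, respectively. There are nonzero $d_i\in Y$ such that every 1-Lipschitz $g:E\to\mathbb R$ gives an admissible system in $X$ with*
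$$C_i=E\otimes d_i,\qquad\Omega=g^{-1}(0)\otimes d_1.$$
*Each value of a mapping $B_i$ is computed from at most one value of $g$.*

*Proof.* Choose unit vectors $d_i$ and $u_i\in U_i(d_{i+1})$ with $\prod\rho_i^+>1$. Fix $0<c<\min\{1,b_1,\dots,b_m\}$, and replace $u_i$ by $(1-t)u_i+tcd_{i+1}$. For $0<t\le1$, convexity gives
$$\|u_i\|^q<b_i^{q-1}\langle u_i,Jd_{i+1}\rangle. \tag{4.1}$$
At $t=1$ the product $\prod\rho_i^+$ is at most $(1-c)^m$, so it equals $1$ for some $t\in(0,1)$. After the rescaling described below (1.4), we have (4.1) and $\rho_i=1$ for every $i$.

In $X$ we have $\|s\otimes y\|=\|s\|\|y\|$ and
$$\langle s'\otimes y',J(s\otimes y)\rangle=\langle s',Js\rangle\langle y',Jy\rangle .$$
Applying $y\mapsto\langle y,Jd_i\rangle d_i/\|d_i\|^q$ in each coordinate gives a norm-one linear projection $\Pi_i$ onto $C_i$. It is sunny and nonexpansive.

Fix a unit vector $e\in E$ and define
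$$\lambda_1B_1(s\otimes d_2)=s\otimes u_1-\eta g(s)\,e\otimes d_1,\qquad\lambda_iB_i(s\otimes d_{i+1})=s\otimes u_i\quad(2\le i\le m).$$
These mappings are admissible provided that
$$(\|u_1\|+\eta\|d_1\|)^q\le b_1^{q-1}\big(\langle u_1,Jd_2\rangle-\eta\|d_1\|\|d_2\|^{q-1}\big).$$
By (4.1), this holds for a small $\eta>0$ independent of $g$. Since all $\rho_i=1$, we get $G(s\otimes d_1)=(s+\eta g(s)e)\otimes d_1$, and the lemma follows. $\square$

**Theorem 4.2.** *For a smooth Banach space $X$ and fixed $q,m,\lambda_i,\nu_i$, the following are equivalent.*

(a) *$\Gamma=1$.*

(b) *Problem* (1.2) *is solvable for every admissible system with $\Omega\ne\emptyset$ and every Lipschitz, strongly accretive $A$.*

(c) *The same holds for the operators $Ax=x-u$, $u\in X$.*

(d) *For every admissible system, $\Omega$ is empty or connected.*

*For given $q$ and $m$, these statements hold for some positive $\lambda_i,\nu_i$ if and only if $X$ is $q$-uniformly smooth.*

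*Proof.* Lemma 2.5 gives (a)$\Rightarrow$(b), and (b)$\Rightarrow$(c) is clear.

Assume (c), fix a system with $\Omega\ne\emptyset$, and let $Qu$ solve (1.2) for $Ax=x-u$. Then $Qu=u$ on $\Omega$. Adding two instances of (1.2) gives $\|Qu-Qv\|^q\le\langle u-v,J(Qu-Qv)\rangle$. Thus $Q$ is continuous and $\Omega=Q(X)$ is connected.

If $\Gamma>1$, Lemma 4.1 with $E=\mathbb R$ and $g(s)=|s|-1$ gives a system with exactly two solutions. Hence (d)$\Rightarrow$(a). The last assertion follows from Propositions 2.2(b) and 2.3. $\square$

The operators in (c) satisfy the assumptions of [1]. So for $\Gamma>1$, no change of algorithm can restore the conclusion of Theorem 3.2 for all admissible systems.

In many spaces one cannot even find a solution of (1.1). A *deterministic method* knows $X$, the parameters and the retractions. It outputs a sequence in $X$, each term after finitely many adaptively chosen evaluations of the $B_i$.

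**Theorem 4.3.** *Let $X$ be smooth and linearly isometric to $\ell_p(X)$ for some $1<p<\infty$, as are $\ell_p$ and $L^p[0,1]$. Then $\Gamma=1$ if and only if some deterministic method converges weakly to the point of $\Omega$ for every admissible system with exactly one solution.*

*Proof.* If $\Gamma=1$, use Theorem 3.2 with $A=I$. For $\Gamma>1$ we use a resisting oracle, in the sense of Nemirovsky and Yudin [9].

*Step 1: a family of functions.* Call the nonempty finite sequences of nonnegative integers *nodes*, and index the unit vector basis $(e_v)$ of $\ell_p$ by them. For a node $v$ of length $|v|$, put
$$R_v=10^{-|v|},\qquad c_v=\sum_{w\text{ a prefix of }v}3R_we_w,\qquad h_v(s)=\min\{R_v/2,(R_v-\|s-c_v\|)^+\},$$
where the sum includes $w=v$. Let $V_v$ be the closed ball with centre $c_v$ and radius $R_v$. Balls of siblings are disjoint, and the ball of a child of $v$ lies within distance $0.4R_v$ of $c_v$. For a tree $\mathcal T$, that is, a set of nodes closed under prefixes, let
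$$g_{\mathcal T}=\frac1{18}-\sum_{v\in\mathcal T}h_v.$$
The closed shells $\{R_v/2\le\|s-c_v\|\le R_v\}$ are pairwise disjoint, and $h_v$ is locally constant off its shell. Thus all finite partial sums are 1-Lipschitz, and so is $g_{\mathcal T}$.

The balls containing a given point form a chain, and $\sum_{k\ge1}10^{-k}/2=1/18$. Hence the zeros of $g_{\mathcal T}$ are exactly the limits $c_\pi$ of the centres along infinite branches $\pi$ of $\mathcal T$. The $e_{(0)}$-coordinate of $c_\pi$ is $3/10$ if $\pi$ starts with $0$, and is $0$ otherwise.

*Step 2: reduction.* Suppose that a successful method exists. Apply it to the systems of Lemma 4.1 with $Y=X$, and apply the functional $J(e_{(0)}\otimes d_1)/\|d_1\|^q$ to its outputs. For every tree with exactly one infinite branch $\pi$, we obtain reals $t_n$ converging to the $e_{(0)}$-coordinate of $c_\pi$. Each $t_n$ uses finitely many evaluations of $g_{\mathcal T}$.

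For fixed $s$, the value $g_{\mathcal T}(s)$ has only countably many possibilities, because a tree meets the chain of nodes whose balls contain $s$ in an initial segment. By induction on the number of evaluations, only countably many points are evaluated in all these runs together. Consequently each integer $j\ge0$ starts a branch $\pi$ whose point $c_\pi$ is never evaluated. Call such a branch *hidden*.

*Step 3: the adversary.* We construct trees $\mathcal T_j$, each the union of a finite tree and one hidden branch $\pi_j$ with nonzero first entry. The nodes of $\mathcal T_j$ starting with $0$ will form a chain of length $j$. Begin with the node $(0)$ and any such branch.

For $\mathcal T_j$ we have $t_n\to0$. Choose $n_j>n_{j-1}$ (with $n_0=0$) such that $t_{n_j}<1/10$, and let $F_j$ be the finite set of points evaluated up to that output. Form $\mathcal T_{j+1}$ by three changes:

- Delete a tail of $\pi_j$ whose balls miss $F_j$. This is possible because $c_{\pi_j}\notin F_j$.
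- Extend the chain starting with $0$ by a child whose ball misses $F_j$.
- Add a hidden branch with a new nonzero first entry, whose first ball misses $F_j$.

These changes preserve all values on $F_j$. So the run is unchanged up to output $n_j$, and $F_j\subset F_{j+1}$.

The trees converge node by node to a tree whose only infinite branch starts with $0$. Its function agrees with $g_{\mathcal T_j}$ on $F_j$ for every $j$. The corresponding outputs therefore satisfy $t_{n_j}<1/10$ for all $j$, although they must converge to $3/10$. This is a contradiction. $\square$

We now evaluate the condition $\Gamma=1$.

**Theorem 4.4.** *Let $X=Z\oplus_qW$ be smooth, with $Z,W\ne\{0\}$. Then $\Gamma=1$ if and only if* (P) *holds. For $m=2$, this means*
$$\lambda\alpha^{1-r}+\mu\beta^{1-r}\le rq^{r-1}\inf_{Jx\ne Jy}\frac{\langle x-y,Jx-Jy\rangle}{\|Jx-Jy\|^r}.$$

*Proof.* Sufficiency is Proposition 2.3. Both sides of (P) are additive over the two summands. So if (P) fails, we may assume that it fails at some $z_1,\dots,z_m\in Z$. By (2.3), there are $v_i\in Z$ and $\xi>0$ such that $\sum_i\chi_i>m\xi$, where
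$$\chi_i=\langle z_{i+1}-z_i,Jz_i\rangle+\langle v_i,Jz_{i+1}-Jz_i\rangle-b_i^{1-q}\|v_i\|^q.$$
Take a unit vector $e\in W$ and put
$$t_i=b_i^{1-q}\|v_i\|^q-\langle v_i,Jz_{i+1}\rangle+\xi,\qquad d_i=\varepsilon z_i+e,\qquad u_i=\varepsilon v_i+\varepsilon^qt_ie.$$
Then $\langle u_i,Jd_{i+1}\rangle=\varepsilon^q(b_i^{1-q}\|v_i\|^q+\xi)$, while $\|u_i\|^q=\varepsilon^q\|v_i\|^q+o(\varepsilon^q)$. Thus $u_i\in U_i(d_{i+1})$ for small $\varepsilon>0$. Moreover,
$$\langle d_{i+1}-u_i,Jd_i\rangle=\|d_i\|^q+\varepsilon^q(\chi_i-\xi).$$
Therefore $\prod\rho_i^+=1+\varepsilon^q(\sum\chi_i-m\xi)+o(\varepsilon^q)>1$ for small $\varepsilon$. $\square$

The next theorem treats the order $q=2$ of [1] in $L^p$. Its counterexamples use a single constraint set.

**Theorem 4.5.** *Let $q=2$, and let $X$ be an $L^p$ space of dimension at least two, $1<p<\infty$. Then $\Gamma=1$ if and only if $p\ge2$ and* (Q) *holds with $\theta_i=(p-1)\lambda_i/(2\nu_i)$.*

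*In every other case there is a solvable admissible system, with affine $B_i$ and with all $C_i$ equal to one compact polygon, for which* (1.2) *has no solution for some $Ax=x-u$.*

*Proof.* Sufficiency follows from Proposition 2.3. In the other cases we construct a system of the stated kind with $\Omega$ nonempty and disconnected. Theorem 4.2 and the proof of its implication (c)$\Rightarrow$(d) then give the result.

*Step 1: a plane.* Two disjointly supported functions span a copy $Y$ of $\ell_p^2$ that is the range of a norm-one projection. By Lemma 2.1(e), (b) and (a), every convex polygon in $Y$ is a sunny nonexpansive retract of $X$. So we may work in $Y$.

Take unit vectors $z,w\in Y$ with $z_1,z_2>0$ and $\langle w,Jz\rangle=0$. The function $f(t)=\varphi(z+tw)$ is smooth near $0$, with
$$f'(0)=0,\qquad L:=f''(0)=(p-1)(z_1^{p-2}w_1^2+z_2^{p-2}w_2^2).$$
For $p\ge2$ choose $z_1=z_2$, which gives $L=p-1$. For $p<2$ we have $L\to\infty$ as $z_2\to0$, and we choose $L>2/\min b_i$. In both cases (Q) fails for $\theta_i:=Lb_i/2$.

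There are therefore reals $\Delta_i$ with $\sum\Delta_i=0$ and $\sum(\theta_i-1)\Delta_i^2>0$. Indeed, some $\theta_k>1$. If another $\theta_j\ge1$, take $\Delta_k=1$, $\Delta_j=-1$ and the rest zero. Otherwise take $\Delta_i=(1-\theta_i)^{-1}$ for $i\ne k$ and $\Delta_k=-\sum_{i\neq k}\Delta_i$. Write $\Delta_i=\sigma_{i+1}-\sigma_i$, and fix $\xi>0$ with
$$m\xi<\frac L2\sum_i(\theta_i-1)\Delta_i^2. \tag{4.2}$$

From now on $(s,t)$ denotes $sz+tw$. As $t\to0$,
$$\langle w,J(1,t)\rangle=f'(t)=Lt+o(t),\qquad\langle z,J(1,t)\rangle=2f(t)-tf'(t)=1+o(t^2). \tag{4.3}$$
For $t\ne0$, the ratio $\langle w,J(s,t)\rangle/t$ is continuous and homogeneous of degree zero. It is positive by convexity of $f$, and it tends to $L$ as $t/s\to0$. Hence its infimum is positive. Put $a_i=1/b_i$, and fix $c>0$ so that every $a_ic$ is smaller than this infimum. In particular $a_ic<L$.

*Step 2: linear operators.* For small $\varepsilon>0$, let $d_i=(1,\varepsilon\sigma_i)$ and $\eta_i=\varepsilon\theta_i\Delta_i$. Define $M_i(d_{i+1}+tw)=(\psi_i(t),\eta_i+ct)$, where
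$$\psi_i(t)=a_i(\eta_i+ct)^2-L(\varepsilon\sigma_{i+1}+t)(\eta_i+ct)+\xi\varepsilon^2+c(L-a_ic)t^2.$$
The terms in $t^2$ cancel, so this formula determines a linear map $M_i:Y\to Y$. For $y=d_{i+1}+tw$, (4.3) gives
$$\langle M_iy,Jy\rangle-a_i\|M_iy\|^2=\xi\varepsilon^2+c(L-a_ic)t^2+o(\varepsilon^2+t^2).$$
Thus, for small $\varepsilon$, the left side is nonnegative for all directions $y$ in a fixed neighbourhood of $\pm z$.

As $\varepsilon\to0$, $M_i$ tends to $(s,t)\mapsto(0,ct)$. By the choice of $c$, the corresponding expression for this limit is strictly positive on the remaining compact set of unit vectors. Hence, for small $\varepsilon$,
$$M_iy\in U_i(y),\qquad\forall y\in Y. \tag{4.4}$$

Put $u_i=M_id_{i+1}$. By (4.3) and $a_i\theta_i=L/2$,
$$\rho_i=1+\varepsilon^2\Big(L\sigma_i\Delta_i+\frac L2\theta_i\Delta_i^2-\xi\Big)+o(\varepsilon^2).$$
Since $\sum\sigma_i\Delta_i=-\frac12\sum\Delta_i^2$, (4.2) gives $\rho:=\prod\rho_i>1$ for small $\varepsilon$. Fix such an $\varepsilon$.

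*Step 3: one constraint set.* The $d_i$ are not all parallel, so $C=\sum_i[-d_i,d_i]$ is a polygon with an edge parallel to each $d_i$. Let $p_i$ be the midpoint of such an edge. Choose $n_i\in Y\setminus\{0\}$ with $\langle n_i,Jd_i\rangle=0$, oriented so that
$$C\subset\{p_i+sd_i-tn_i:s\in\mathbb R,\ t\ge0\}.$$
Monotonicity of $J$ gives $\langle n_i,J(sd_i-tn_i)\rangle\le0$ for $t\ge0$. By Lemma 2.1(a), for all small $y\in Y$,
$$\Pi(p_i+n_i+y)=p_i+P_iy,\qquad P_iy=\langle y,Jd_i\rangle d_i/\|d_i\|^2 .$$

Define $\lambda_iB_iy=M_i(y-p_{i+1})+p_{i+1}-p_i-n_i$ on $Y$. By (4.4), the system is admissible. For small $y$,
$$\Pi(I-\lambda_iB_i)(p_{i+1}+y)=p_i+P_i(I-M_i)y.$$
So $G$, extended to $Y$ by the same formula, fixes $p_1$ and is affine near it. Its linear part has rank one and sends $d_1$ to $\rho d_1$. Thus $p_1$ is an isolated fixed point of index $\operatorname{sign}(1-\rho)=-1$.

Since $G$ is continuous with values in the bounded set $C$, the Brouwer degree of $I-G$ on a large disc is $1$. Therefore $G$ has another fixed point, and $\Omega$ is disconnected. $\square$

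Theorem 4.5 gives the first two rows of the table in Section 1. The following corollary gives the third.

**Corollary 4.6.** *Let $X$ be an $L^p$ space of dimension at least two, and let $q=p\in(1,2)$. Then $\Gamma=1$ if and only if* (P) *holds for real scalars $d_i$. For $m=2$, this is equivalent to*
$$\lambda\alpha^{1-r}+\mu\beta^{1-r}\le2r(p/2)^{r-1}.$$

*Proof.* The space is a nontrivial $\ell_p$-sum, so Theorem 4.4 applies. The scalar form of (P) implies (P) by integration, and the converse follows by restriction to a line. For $m=2$, use the standard inequality
$$(|s|^{r-2}s-|t|^{r-2}t)(s-t)\ge2^{2-r}|s-t|^r\qquad(r\ge2),$$
which is an equality for $t=-s$. It shows that the infimum in Theorem 4.4 is $2^{2-r}$. $\square$

For instance, in $L^{3/2}$ with $q=3/2$ the exact range is $\lambda/\alpha^2+\mu/\beta^2\le27/8$. Taking $y=-5x$ in (1.3) shows that $b_*<1.34$ in this space. So the classical condition $\theta_1,\theta_2\le1$ keeps both ratios below $1.34$, whereas Theorems 3.1 and 3.2 allow both to equal $27/16$. In Hilbert spaces with $q=2$, at most one of the two classical bounds can be exceeded; here both can be exceeded at once.
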